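\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm}

\newcommand{\rr}{\mathbb R}
\newcommand{\ff}{\mathbb F_2}
\newcommand{\pp}{\mathbb P}
\newcommand{\rea}{\mathfrak R}
\newcommand{\xin}{X^{\mathrm{in}}}
\newcommand{\gin}{g^{\mathrm{in}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A Convex Replacement for Bilinear Sums-of-Squares\\ Invariance Proofs with a Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounding the reachable values of a polynomial program with Sums-of-Squares (SOS) requires templates and multipliers, and searching for both is a bilinear problem. Fixing one of the two makes the search convex, but loses proofs.

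We show that one convex SOS program can replace this search when the invariant has a margin. Consider a piecewise polynomial system of fixed degree in $d$ variables. Suppose that some bounds have a bilinear SOS proof of fixed degree on the Euclidean unit ball, with $n$ templates of norm at most one, multipliers at most $\Lambda$, and margin $\gamma$. The norm is a spectral norm, equivalent for quadratic templates to the supremum on the ball. Then our program proves the same bounds up to $\delta$, for all times, in degree $O(\gamma^{-4}\log(2n)\log(2d\Lambda/\delta))$, provided that the enlarged bounds keep the state in the ball.

For a constant margin, polynomially bounded $n,\Lambda,1/\delta$, and proofs with at most exponentially large coefficients, this gives a sound analyzer running in quasi-polynomial time. Under the Exponential Time Hypothesis, quasi-polynomial time is necessary. The analyzer does not recover the invariant: the bilinear problem itself is NP-hard even for one quadratic template and a constant margin.
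\end{abstract}

\section{Introduction}

Embedded control software runs a loop for an unlimited number of steps, and its certification requires bounds on the variables that hold at every step. Saturations and mode switches make the loop body piecewise polynomial. The usual proof of such bounds is an inductive invariant $\{p_1\le0,\dots,p_n\le0\}$, where the polynomials $p_j$ are called templates. Its preservation by an update $T$ is certified by SOS decompositions of
\begin{equation}\label{eq:intro}
\sum_j\lambda_{l,j}\,p_j-p_l\circ T,\qquad l=1,\dots,n,
\end{equation}
with nonnegative polynomial multipliers $\lambda_{l,j}$. Once the templates or the multipliers are given, this is a semidefinite program (SDP). When both are unknown, it is bilinear.

The SOS policy iteration of Adj\'e, Garoche and Magron~\cite{AGM17} meets this difficulty twice. It restricts the multipliers to scalars, so that a policy can be evaluated by linear programming. It also fixes them to $1$ in order to synthesize a template~\cite[Section~5.3]{AGM17}. Such restrictions can lose elementary facts, whatever the number and degree of the templates (Example~\ref{ex:run}).

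We ask whether a convex analysis can prove everything that the bilinear one proves, at a cost far below exponential in the number of variables. The answer is positive for proofs of fixed degree and moderate size that have a constant margin on a Euclidean ball.

\subsection*{Related Works}

Bilinear formulations of invariance go back to~\cite{CSS03,PJ04,Cou05}. In practice one fixes the multipliers~\cite{AGM15}, or alternates between the two groups of unknowns without a global guarantee (see~\cite{Jaf26} for a recent account). Among methods with completeness guarantees, Chatterjee et al.~\cite{CFGG20} reduce the problem to a polynomial-size quadratic system and apply a general real-algebraic solver. Wu et al.~\cite{Wu23} approximate the set of valid template coefficients by a convergent SDP hierarchy. Other hierarchies approximate reachable sets or infinite-horizon extreme values through occupation measures~\cite{MGHT19,SK26}. To our knowledge, no earlier method comes with a bound better than $\exp(d^{\Omega(1)})$ for the class of proofs considered here. Enumerating a single quadratic template to constant accuracy already takes $2^{\Theta(d^2)}$ trials.

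Our certificate is a function of two states, like transition invariants~\cite{PR04} and closure certificates~\cite{MTZ24}. The closest construction is~\cite[Theorem~4]{MTZ24}, which turns an invariant into the indicator of ``$x$ is inside and $y$ is outside''. Our kernel is a polynomial version of that indicator. In~\cite{MTZ24}, transitivity is an implication, which is again nonconvex or is strengthened with fixed multipliers. We replace it by convex conditions whose loss does not depend on the horizon.

Several tools come from elsewhere. The entropy argument follows Nayak's bound for random access codes~\cite{Nay99}, and its conclusion resembles Frink's chain lemma~\cite{Fri37}. Entropy also gives logarithmic levels for the SDP hierarchy of quantum separability~\cite{BCY11}. Lemma~\ref{lem:merge} is an SOS form of the quantum OR lemma~\cite{Aar06,HLM17}. Our main lower bound combines a counter over truth assignments, as in~\cite{LQ09,FISS20}, with the block fingerprints of~\cite{Aar06,CCM09}.

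\subsection*{Contributions}

We introduce a convex SOS problem whose solutions bound the reachable values for all times (Theorem~\ref{th:safe}). Its soundness rests on a chain inequality for trajectories of arbitrary length (Theorem~\ref{th:chain}).

The main result, Theorem~\ref{th:main}, converts every bilinear certificate with a margin (Definition~\ref{def:bil}) into a solution of this problem, with an arbitrarily small additive loss. For fixed degrees and margin, the required degree is polylogarithmic in all other parameters. If these parameters are polynomially bounded and the coefficients are at most exponentially large, the analysis takes time $L^{O(\log^2L)}$ on inputs of size $L$ (Corollary~\ref{cor:time}).

Under the Exponential Time Hypothesis, no analyzer achieves the same guarantee in time $L^{o(\log L)}$. For inverse-polynomial margins, the task is NP-hard (Theorem~\ref{th:hard}). Solving the bilinear problem itself is NP-hard even with one quadratic template and a constant margin (Proposition~\ref{prop:bmi}).

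These are complexity results. The constants are large, and we report no numerical experiments.

\subsection*{Organization of the paper}

Section~\ref{sec:sys} defines the systems and their bilinear certificates. Section~\ref{sec:ker} presents the convex problem and proves it sound. Section~\ref{sec:main} proves the main result, and Section~\ref{sec:hard} gives the lower bounds.

\section{Piecewise Polynomial Systems and Bilinear Certificates}\label{sec:sys}

\subsection{Systems and collecting semantics}

As in~\cite{AGM17}, a constrained piecewise polynomial system (PPS) consists of an initial set $\xin$, a loop condition $X^0$, a finite partition $(X^i)_{i\in\mathcal I}$ of $\rr^d$, and polynomial updates $T^i$ of degree at most $\tau$, where $\tau\ge1$. Each set is a conjunction of strict or weak polynomial inequalities. A trajectory satisfies
\[
x_0\in\xin,\qquad x_{t+1}=T^i(x_t)\quad\text{if }x_t\in X^0\cap X^i,
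\]
and $\rea$ is the set of all points of all trajectories. Sections~\ref{sec:ker} and~\ref{sec:main} never use the disjointness of the cases, so they also cover arbitrary switching.

Variables are scaled so that the analysis takes place in the Euclidean unit ball $B$, with $\xin\subseteq B$. That $\rea\subseteq B$ is not assumed, and has to be proved. We fix a finite set $\pp$ of polynomials to be bounded, containing $q_0=\|x\|^2$. For $w\in\rr^\pp$ we write
\[
w^\star=\{x\mid q(x)\le w(q)\text{ for all }q\in\pp\},
\]
and $w+\delta$ denotes $w$ with $\delta$ added to every entry.

Write each guard as $g\ge0$, weakening the strict ones. The list $\gin$ consists of $1-\|x\|^2$ and the guards of $\xin$. The list $g^i$ consists of $1-\|x\|^2$ and the guards of $X^0$ and $X^i$. The list $\hat g^i$ is $g^i$ together with $1-\|T^i\|^2$. When used as lists, $B$, $B^2$ and $B^3$ stand for the ball constraints on one, two and three states.

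\subsection{Sums-of-Squares derivations}

An inequality $a\le b$ is \emph{derivable on a list $g$ in degree $\ell$} if $b-a$ is a sum of terms
\[
h^2g_{j_1}\cdots g_{j_e},\qquad 0\le e\le\ell,\qquad 2\deg h+\deg g_{j_1}+\dots+\deg g_{j_e}\le\ell .
\]
For matrix inequalities, $h^2$ is replaced by $hh^\top$, where $h$ is a vector of polynomials. Derivability is an SDP constraint on Gram matrices. Derivations can be added, and they can be multiplied at the cost of adding their degrees. The \emph{weight} of a derivation is $\sum|h|_1^2$, where $|h|_1$ is the sum of the absolute values of the coefficients of $h$.

A \emph{density matrix} is a positive semidefinite matrix of trace one. Put
\[
\rho(x)=\frac12\begin{pmatrix}2-\|x\|^2&x^\top\\x&xx^\top\end{pmatrix},
\qquad \rho_s(x)=\rho(x)^{\otimes s},\qquad \ip AC=\tr(AC).
\]
With $u=(1,x)$ and $e_0=(1,0)$, we have $2\rho=uu^\top+(1-\|x\|^2)e_0e_0^\top$. Hence, for $x\in B$, $\rho_s(x)$ is a density matrix of size $(d+1)^s$.

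\begin{lemma}[Derivation rules]\label{lem:rules}
Let $\varphi$ be a univariate polynomial of degree $e$, and let $t_-<t_+$.
\begin{enumerate}
\item If $A\succeq0$, then $\ip A{\rho_s}\ge0$ is derivable on $B$ in degree $2s$.
\item If $0\le a\le b$ is derivable in degree $\ell$, then $a^k\le b^k$ is derivable in degree $k\ell$.
\item If $t_-\le a\le t_+$ is derivable in degree $\ell$ and $\varphi\ge0$ on $[t_-,t_+]$, then $\varphi(a)\ge0$ is derivable in degree $e\ell$.
\item Let $t_-\le a\le t_+$ be derivable in degree $\ell$. Let $0\le\varphi'\le c$ on $[t_-,t_+]$, and let $t_0$ lie in this interval. If $\alpha\cdot(a-t_0)\le\eta$ is derivable in degree $\ell'$, for a polynomial $\alpha$ and a constant $\eta\ge0$, then $\alpha\cdot(\varphi(a)-\varphi(t_0))\le c\eta$ is derivable in degree $\ell'+e\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Expand the tensor power of $uu^\top+(1-\|x\|^2)e_0e_0^\top$ and diagonalize $A$.

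2. Use $b^k-a^k=(b-a)\sum_{j<k}a^jb^{k-1-j}$.

3. By the Markov--Luk\'acs theorem~\cite[Theorem~1.21.1]{Sze75}, $\varphi$ is a sum of two terms $h(t)^2(t-t_-)^i(t_+-t)^j$ of degree at most $e$, with $i,j\in\{0,1\}$. Substitute $t=a$.

4. The polynomial $\psi(t)=(\varphi(t)-\varphi(t_0))/(t-t_0)$ takes values in $[0,c]$ on the interval. Apply rule~3 to $\psi$ and $c-\psi$ in the identity
\[
c\eta-\alpha\cdot(a-t_0)\psi(a)=\eta\,(c-\psi(a))+\bigl(\eta-\alpha\cdot(a-t_0)\bigr)\psi(a).\qedhere
\]
\end{proof}

\subsection{Bilinear certificates}

A margin has meaning only for normalized templates. For $p$ of degree at most $2m$, where $m\ge1$, let
\[
\|p\|_{(m)}=\min\{\|P\|_{\mathrm{op}}\mid P\text{ symmetric},\ p=\ip P{\rho_m}\}.
\]
A quadratic $p=c+b^\top x+x^\top Ax$ is represented by
$P=cI+\left(\begin{smallmatrix}0&b^\top\\b&2A\end{smallmatrix}\right)$.
Since $|c|$, $\|b\|$ and $\frac12\|A\|_{\mathrm{op}}$ are at most $\sup_B|p|$, we get in every dimension
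\[
\sup_B|p|\le\|p\|_{(1)}\le6\sup_B|p|.
\]
Tensor products give $\|pp'\|_{(m+m')}\le\|p\|_{(m)}\|p'\|_{(m')}$, so the norm is always finite. For $m\ge2$ we do not claim a dimension-free comparison with the supremum.

\begin{definition}[Bilinear certificate]\label{def:bil}
Let $0<\gamma\le1\le\Lambda$. A bilinear certificate for $w\in\rr^\pp$ with parameters $(n,m,\kappa,\gamma,\Lambda)$ consists of templates $p_1,\dots,p_n$ with $\|p_j\|_{(m)}\le1$, and polynomial multipliers $\lambda^i_{l,j}$ and $\lambda^i_{q,j}$. For all $i\in\mathcal I$, $l\le n$ and $q\in\pp$, the following must be derivable in degree $\kappa$:
\begin{align}
&p_l\le-\gamma,\qquad q\le w(q)&&\text{on }\gin,\tag{B1}\label{B1}\\
&\textstyle p_l\circ T^i+\gamma\le\sum_j\lambda^i_{l,j}\,p_j&&\text{on }g^i,\tag{B2}\label{B2}\\
&\textstyle q\circ T^i-w(q)\le\sum_j\lambda^i_{q,j}\,p_j&&\text{on }g^i,\tag{B3}\label{B3}\\
&\textstyle \lambda^i_{\bullet,j}\ge0,\qquad\sum_j\lambda^i_{\bullet,j}\le\Lambda\qquad(\bullet=l,q)&&\text{on }g^i.\tag{B4}\label{B4}
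\end{align}
We call $\gamma$ the \emph{margin}.
\end{definition}

If $w(q_0)\le1$, then $J=\{x\in B\mid p_j(x)\le0\text{ for all }j\}$ is an inductive invariant and $\rea\subseteq w^\star$.

Conversely, suppose that $p_l<0$ and $q<w(q)$ hold on $\{\gin\ge0\}$ and on every $T^i(J\cap\{g^i\ge0\})$. Putinar's theorem~\cite{Put93} states that, when a list $g$ contains a ball constraint, a polynomial positive on $\{g\ge0\}$ equals $\sigma_0+\sum\sigma_jg_j$ for some SOS polynomials $\sigma_j$. After scaling the $p_j$, it gives a certificate for some parameters. Thus every strictly inductive invariant of this form is covered.

\begin{example}[Running example]\label{ex:run}
Take one case, with $T(x)=\frac32x-2x^3$, $X^0=\rr$, $\xin=\{\frac12\}$ and $\pp=\{x^2,-x\}$. We have $T(x)-\frac12=-2(x-\frac12)^2(x+1)$, so $[0.4,0.6]$ is mapped into its interior. Hence $w(x^2)=0.36$, $w(-x)=-0.4$ has a certificate with one quadratic template.

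No certificate with constant multipliers proves even $w(-x)<\frac12$. Indeed, let $A\ge0$ be the matrix of multipliers in~\eqref{B2}, and $p=(p_1,\dots,p_n)$. At the fixed point $\frac12$, the positive vector $y=-p(\frac12)$ satisfies $Ay<y$, so $A^k\to0$. At the fixed point $-\frac12$, we get $p(-\frac12)\le A^kp(-\frac12)\to0$. Then~\eqref{B3} at $-\frac12$ forces $w(-x)\ge\frac12$.
\end{example}

\section{SOS-based Kernel Certificates}\label{sec:ker}

\subsection{The convex problem}

Associate with a set $J$ the kernel $K(x,y)$ equal to $1$ if $x\in J$ and $y\notin J$, and to $0$ otherwise. Invariance of $J$ reads $K(z,T(z))=0$, which is linear in $K$. Averages of such kernels satisfy the triangle inequality. However, a polynomial approximation makes an error at each step, and the triangle inequality adds these errors along the trajectory. To prevent this, we introduce a second unknown $M$, which records that a bounded polynomial separates the inside from the outside.

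\begin{definition}[Kernel certificate]\label{def:ker}
Let $s,\ell\ge1$ and $\Gamma=8(d+1)^{17s}$. A kernel certificate of order $(s,\ell)$ for $v\in\rr^\pp$ consists of a number $\eps\ge0$, a polynomial $K(x,y)$, and a symmetric polynomial matrix $M(x,y)$ of size $(d+1)^s$. For all $i\in\mathcal I$ and $q\in\pp$, the following must be derivable in degree $\ell$:
\begin{align}
&0\preceq M(x,y)\preceq K(x,y)I&&\text{on }B^2,\tag{K1}\label{K1}\\
&\ip{M(x,y)}{\rho_s(z)}\le\tfrac18K(x,y)+K(x,z)&&\text{on }B^3,\tag{K2}\label{K2}\\
&\ip{M(x,y)}{\rho_s(z)}\ge\tfrac78K(x,y)-K(z,y)&&\text{on }B^3,\tag{K3}\label{K3}\\
&K(z,T^i(z))\le\eps&&\text{on }\hat g^i,\tag{K4}\label{K4}\\
&K(x,x)\le\eps,\qquad q(x)\le v(q)&&\text{on }\gin,\tag{K5}\label{K5}\\
&q(T^i(z))+\Gamma\eps\le v(q)+K(x,z)&&\text{on }\gin(x),\,g^i(z).\tag{K6}\label{K6}
\end{align}
\end{definition}

All these conditions are affine in $(K,M,\eps,v)$, and the lists contain no unknown. They therefore form one SDP, in which $v$ may be fixed or minimized.

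\subsection{Soundness}

Conditions \eqref{K1}--\eqref{K3} do not involve the system. They imply that errors accumulate by at most the factor $\Gamma$, however long the trajectory is.

\begin{theorem}[Chain inequality]\label{th:chain}
Suppose that \eqref{K1}--\eqref{K3} hold pointwise. Then, for all $t\ge1$ and $x_0,\dots,x_t\in B$,
\[
K(x_0,x_t)\le\Gamma\max_{0\le a<t}K(x_a,x_{a+1}).
\]
\end{theorem}

\begin{proof}
Let $D=(d+1)^s$. The entropy $S(\sigma)=-\tr\sigma\ln\sigma$ of a density matrix of size $D$ lies in $[0,\ln D]$. The quantum Pinsker inequality~\cite[Chapter~5]{Wat18} states that $\tr\sigma(\ln\sigma-\ln\bar\sigma)\ge\frac12\|\sigma-\bar\sigma\|_{\tr}^2$ for density matrices, where $\|\cdot\|_{\tr}$ is the trace norm. Apply it to $\sigma$ and to $\sigma'$ with $\bar\sigma=\frac12(\sigma+\sigma')$, and average. This gives
\begin{equation}\label{eq:ent}
S\Bigl(\frac{\sigma+\sigma'}2\Bigr)\ge\frac{S(\sigma)+S(\sigma')}2+\frac18\|\sigma-\sigma'\|_{\tr}^2 .
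\end{equation}

Let $\eps\ge0$ be the maximum in the statement. For $a<b$, let $H(a,b)$ be the convex hull of the matrices $\rho_s(x_c)$ with $a<c<b$. We prove the following claim by induction on $j\ge0$:
\begin{center}
if $a<b$ and $K(x_a,x_b)>8^j\eps$, then $H(a,b)$ contains a matrix of entropy at least $j/8$.
\end{center}
For $j=0$, the hypothesis forces $b\ge a+2$, so $H(a,b)$ is nonempty.

Now suppose that $r=K(x_a,x_b)>8^{j+1}\eps$. Let $a'$ be the first index in $(a,b]$ with $K(x_a,x_{a'})\ge r/8$. Let $b'$ be the last index in $[a,b)$ with $K(x_{b'},x_b)\ge r/8$. They exist because $b$ and $a$, respectively, qualify. By induction there are $\sigma\in H(a,a')$ and $\sigma'\in H(b',b)$, both of entropy at least $j/8$.

Put $E=M(x_a,x_b)/r$, so that $0\preceq E\preceq I$. For $a<c<a'$ we have $K(x_a,x_c)<r/8$, and~\eqref{K2} gives $\ip E{\rho_s(x_c)}\le\frac14$. For $b'<c<b$ we have $K(x_c,x_b)<r/8$, and~\eqref{K3} gives $\ip E{\rho_s(x_c)}\ge\frac34$. Both bounds pass to convex hulls. Hence
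\[
\|\sigma'-\sigma\|_{\tr}\ge\ip{2E-I}{\sigma'-\sigma}\ge1 .
\]
By~\eqref{eq:ent}, the matrix $\frac12(\sigma+\sigma')\in H(a,b)$ has entropy at least $(j+1)/8$. This proves the claim.

For $j=\lfloor8\ln D\rfloor+1$, no density matrix has entropy $j/8$ or more. Therefore $K(x_0,x_t)\le8^j\eps\le8D^{8\ln8}\eps\le\Gamma\eps$.
\end{proof}

\begin{theorem}[Safety]\label{th:safe}
If \eqref{K1}--\eqref{K6} hold pointwise and $v(q_0)\le1$, then $\rea\subseteq v^\star$.
\end{theorem}

\begin{proof}
Note that $v^\star\subseteq B$. Consider a trajectory. By~\eqref{K5}, $x_0\in v^\star$. Suppose that $x_0,\dots,x_t\in v^\star$ and that $x_{t+1}$ exists. Each of the first $t$ steps has both ends in $B$, so~\eqref{K4} applies to it. Thus $K(x_0,x_t)\le\Gamma\eps$, by Theorem~\ref{th:chain} if $t\ge1$ and by~\eqref{K5} if $t=0$. Condition~\eqref{K6} at $(x_0,x_t)$ now gives $x_{t+1}\in v^\star$.
\end{proof}

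\section{From Bilinear Certificates to Kernel Certificates}\label{sec:main}

\begin{theorem}[Main result]\label{th:main}
Suppose that $w$ has a bilinear certificate with parameters $(n,m,\kappa,\gamma,\Lambda)$, and let $0<\delta\le1$. Then $w+\delta$ has a kernel certificate of order $(s,\ell)$, where
\[
s=m\lceil16\gamma^{-2}\ln(2000n)\rceil,\qquad
\ell=\kappa+O\bigl(\tau m^2\gamma^{-4}\log(2n)\log(2d\Lambda/\delta)\bigr),
\]
and the implied constant is absolute. If $w(q_0)+\delta\le1$, this certificate proves $\rea\subseteq(w+\delta)^\star$.
\end{theorem}

In Example~\ref{ex:run}, for instance, the convex problem proves $x\ge0.39$ at a finite order.

Throughout the proof we use the constants
\begin{gather*}
\beta=\gamma/4,\qquad N=\lceil\beta^{-2}\ln(2000n)\rceil,\qquad s=mN,\qquad\theta=(1-\beta^2)^N,\\
k=\lceil72m\beta^{-2}\ln(d+1)+2\ln(\Lambda/\delta)\rceil,\qquad\eta=\theta^{k/2}.
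\end{gather*}
We have $k\ge9$ and $\theta\le1/(2000n)$. Since $44^2<2000$, it follows that $(44\theta)^k\le\eta$.

\subsection{Merging the templates}

Let $\varphi(t)=\theta^{-2}(1+\beta t)^N$. The inequalities $1-4\beta^2\le(1-\beta^2)^4$ and $N\beta\le(1+\beta)^N$ give
\begin{equation}\label{eq:phi}
n\varphi(-\gamma)\le n\theta^2\le\theta,\qquad
0\le\varphi'\le(1-\beta)^{-2N}\le2^N\quad\text{on }[-1,1].
\end{equation}
We first build one bounded polynomial which is small when all $p_j\le-\gamma$, and close to $1$ when some $p_j\ge0$. Its degree is only logarithmic in $n$.

\begin{lemma}\label{lem:merge}
There is a matrix $0\preceq F\preceq I$ such that, for $f=\ip F{\rho_s}$, the following are derivable on $B$ in degree $2s$:
\[
0\le f\le1,\qquad f\le\sum_{l=1}^n\varphi(p_l),\qquad 1-f\le\theta(1-\beta p_j)^N\quad(1\le j\le n).
\]
\end{lemma}

\begin{proof}
Write $p_j=\ip{P_j}{\rho_m}$ with $\|P_j\|_{\mathrm{op}}\le1$, and set
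\[
W_j=\theta^{-2}(I+\beta P_j)^{\otimes N}\succ0,\qquad W=\sum_jW_j,\qquad F=W(I+W)^{-1}.
\]
Then $0\preceq F\preceq I$, $F\preceq W$ and $\ip{W_j}{\rho_s}=\varphi(p_j)$. Diagonalizing $P_j$ shows that $(I+\beta P_j)^{-1}\preceq(I-\beta P_j)/(1-\beta^2)$. On positive definite matrices, inversion reverses the order and tensor powers preserve it. Hence
\[
I-F=(I+W)^{-1}\preceq W_j^{-1}\preceq\theta\,(I-\beta P_j)^{\otimes N}.
\]
Apply rule~1 of Lemma~\ref{lem:rules} to these matrix inequalities.
\end{proof}

Next we sharpen $f$ by composing it with a polynomial step.

\begin{lemma}\label{lem:step}
Let $\chi(t)=\sum_{j=k}^{16k}\binom{16k}jt^j(1-t)^{16k-j}$. On $[0,1]$,
\[
0\le\chi\le1,\qquad t-\tfrac18\le\chi(t)\le(44t)^k,\qquad\chi(t)+\chi(1-t)\ge1,\qquad0\le\chi'\le16k.
\]
\end{lemma}

\begin{proof}
The value $\chi(t)$ is the probability of at least $k$ successes in $16k$ independent trials of probability $t$. A union bound gives $\chi(t)\le\binom{16k}kt^k\le(44t)^k$. For $t\ge\frac18$ the mean is at least $2k$, so Chernoff's bound gives $\chi(t)\ge1-e^{-k/4}\ge\frac78\ge t-\frac18$. For smaller $t$, the bound $\chi(t)\ge t-\frac18$ is trivial. There are always at least $k$ successes or at least $k$ failures, which gives the third assertion. Finally, $\chi'(t)=16k\binom{16k-1}{k-1}t^{k-1}(1-t)^{15k}$ is $16k$ times a probability.
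\end{proof}

\subsection{Construction of the kernel}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Set $\alpha=\chi(1-f)$ and $\omega=\chi(f)$, and define
\[
K(x,y)=\Lambda\,\alpha(x)\,\omega(y),\qquad M(x,y)=K(x,y)F,\qquad\eps=17kn2^N\Lambda^2\eta .
\]
Every inequality between polynomials below is meant to be derivable, and rule numbers refer to Lemma~\ref{lem:rules}. Rules~1 and~3 give, on $B$, that $-1\le p_j\le1$, $0\le\alpha\le1$, $0\le\omega\le1$ and $1-\alpha\le\omega$.

\smallskip
1. \emph{Conditions \eqref{K1}--\eqref{K3}.} The first follows from $K\ge0$ and $0\preceq F\preceq I$. The slack in~\eqref{K2} equals
\[
\Lambda\alpha(x)\Bigl[(1-\omega(y))\,\omega(z)+\omega(y)\bigl(\omega(z)-f(z)+\tfrac18\bigr)\Bigr],
\]
and the slack in~\eqref{K3} equals
\[
\Lambda\omega(y)\Bigl[(1-\alpha(x))\,\alpha(z)+\alpha(x)\bigl(\alpha(z)-(1-f(z))+\tfrac18\bigr)\Bigr].
\]
Every factor is nonnegative by Lemma~\ref{lem:step} and rule~3.

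\smallskip
2. \emph{Bounds on the templates.} Lemmas~\ref{lem:merge} and~\ref{lem:step}, with rules~2 and~3, give on $B$
\[
\alpha\le(44(1-f))^k\le\eta\,(1-\beta p_j)^{Nk}.
\]
Since $t\le(1+\beta t)^{Nk}$ on $[-1,1]$, we obtain
\begin{equation}\label{eq:ap}
\alpha p_j\le\alpha\cdot(1+\beta p_j)^{Nk}\le\eta\,(1-\beta^2p_j^2)^{Nk}\le\eta .
\end{equation}
Consequently,
\begin{equation}\label{eq:pw}
p_j=\alpha p_j+(1-\alpha)p_j\le\eta+1-\alpha\le\eta+\omega .
\end{equation}

\smallskip
3. \emph{Condition \eqref{K4}.} We work on $\hat g^i$, where every derivation on $B$ remains available after composition with $T^i$. Multiply~\eqref{B2} by $\alpha$, and use~\eqref{eq:ap} and~\eqref{B4}:
\[
\alpha\cdot(p_l\circ T^i+\gamma)\le\sum_j\lambda^i_{l,j}\,\alpha p_j\le\Lambda\eta .
\]
Rule~4 and~\eqref{eq:phi} give $\alpha\cdot(\varphi(p_l\circ T^i)-\varphi(-\gamma))\le2^N\Lambda\eta$. Sum over $l$, and use Lemma~\ref{lem:merge} and $n\varphi(-\gamma)\le\theta$:
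\[
\alpha\cdot(f\circ T^i-\theta)\le n2^N\Lambda\eta .
\]
Rule~4, applied to $\chi$, gives $\alpha\cdot(\omega\circ T^i-\chi(\theta))\le16kn2^N\Lambda\eta$. As $\chi(\theta)\le(44\theta)^k\le\eta$, we conclude that $K(z,T^i(z))\le\eps$.

\smallskip
4. \emph{Condition \eqref{K5}.} On $\gin$ we have $p_l+\gamma\le0$. Use rule~4 with factor $1$ and constant $0$. It gives $\varphi(p_l)\le\varphi(-\gamma)$, hence $f\le\theta$. A second use gives
\begin{equation}\label{eq:init}
1-\alpha\le\omega\le\chi(\theta)\le\eta\qquad\text{on }\gin .
\end{equation}
Thus $K(x,x)\le\Lambda\eta\le\eps$. The bound $q\le w(q)+\delta$ follows from~\eqref{B1}.

\smallskip
5. \emph{Condition \eqref{K6}.} By \eqref{B3}, \eqref{B4}, \eqref{eq:pw} and \eqref{eq:init},
\begin{align*}
q(T^i(z))-w(q)&\le\Lambda\eta+\Lambda\omega(z)
=\Lambda\eta+K(x,z)+\Lambda(1-\alpha(x))\,\omega(z)\\
&\le2\Lambda\eta+K(x,z)\le\eps+K(x,z).
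\end{align*}
It remains to check that $(\Gamma+1)\eps\le\delta$. Since $\eta\le e^{-\beta^2Nk/2}$ and $2^N\le(d+1)^{mN}$,
\[
(\Gamma+1)\eps\le\Bigl[153kn\,e^{-\beta^2Nk/4}\Bigr]\Bigl[\Lambda^2(d+1)^{18mN}e^{-\beta^2Nk/4}\Bigr].
\]
The first bracket is at most $153kn\,(2000n)^{-k/4}\le1$. The definition of $k$ and $\beta^2N\ge4$ give $\beta^2Nk/4\ge18mN\ln(d+1)+2\ln(\Lambda/\delta)$. So the second bracket is at most $\delta^2\le\delta$.

\smallskip
6. \emph{Degrees.} Steps~1 and~2 have degree $O(sk)$. Composition with $T^i$ multiplies degrees by at most $\tau$. In Steps~3--5, each product contains at most one derivation from Definition~\ref{def:bil}, and that derivation is never composed with $T^i$. The other factors have total degree $O(\tau sk)$. Hence $\ell=\kappa+O(\tau sk)$, which is the stated bound.
\end{proof}

\subsection{Computational considerations}

Let $L>d$ be the bit length of the rational input, which consists of the PPS, $\pp$, $w$, $\gamma$ and $\delta$. The SDP of Definition~\ref{def:ker} has size $L^{O(s+\tau\ell)}$. A degree bound alone does not bound the cost of solving an SOS program~\cite{OD17}, so we also bound the weights.

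\begin{corollary}[Quasi-polynomial analysis]\label{cor:time}
Fix positive integers $m,\kappa,\tau,c$. For inputs with $L^{-c}\le\delta\le1$ and $w(q_0)+\delta\le1$, there is a deterministic algorithm with running time $L^{O(\gamma^{-4}\log^2L)}$ such that:
\begin{enumerate}
\item if it accepts, then $\rea\subseteq(w+\delta)^\star$;
\item it accepts whenever $w$ has a bilinear certificate with parameters $(n,m,\kappa,\gamma,\Lambda)$, where $n,\Lambda\le L^c$ and all derivations have weight at most $2^{L^c}$.
\end{enumerate}
\end{corollary}

\begin{proof}
By repeating templates and enlarging $\Lambda$, we may take $n=\Lambda=L^c$. Choose $(s,\ell)$ from Theorem~\ref{th:main} with accuracy $\delta/2$, and fix $v=w+\delta/2$. Then $s\le\ell=O(\gamma^{-4}\log^2L)$.

We first bound the certificate built in that theorem. Rule~1 is used for matrices of norm $2^{O(\ell)}$, and gives weight $L^{O(\ell)}$. Rule~3 is used on $[0,1]$ or $[-1,1]$, for polynomials of degree $O(\ell)$ and supremum $2^{O(\ell)}$. Each Markov--Luk\'acs term is bounded by that supremum. Interpolation in the middle half of the interval then bounds the coefficients of its factor $h$ by $2^{O(\ell)}$.

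These derivations and the given ones are combined, to bounded depth, by substitutions, by scalars of size $2^{O(\ell)}$, by sums of $2^{O(\ell)}$ terms and by products of $O(\ell)$ factors. Weight is additive and submultiplicative, and it bounds the traces of the Gram matrices. So these traces, $\eps$, and the coefficients of $K$ and $M$ are at most $R=2^{(L+\ell)^{c'}}$ in absolute value, for a constant $c'$.

Consider the convex body on which the Gram matrices are positive semidefinite of trace at most $R$, $\eps\in[0,R]$, and the coefficients of $K$ and $M$ lie in $[-R,R]$. It has explicit inner and outer balls. Define the \emph{defect} of a point as the sum of the absolute values of all coefficient errors in the identities expressing \eqref{K1}--\eqref{K6}. This is a convex function. Let $\zeta=\delta/(6\Gamma)$. The ellipsoid method~\cite{GLS88} finds, in time $L^{O(\ell)}$, a rational point of the body whose defect is within $\zeta$ of the minimum. We accept if this defect is at most $\zeta$. Under the hypothesis of assertion~2 the minimum is zero, so we accept.

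Conversely, suppose that we accept. Monomials are bounded by $1$ on $B$, so \eqref{K1}--\eqref{K6} hold pointwise up to $\zeta$, in operator norm for~\eqref{K1}. Direct substitution shows that
\[
(K+2\zeta,\ M+\zeta I,\ \eps+3\zeta,\ v+3\Gamma\zeta)
\]
satisfies them pointwise with no error. Since $v+3\Gamma\zeta=w+\delta$, Theorem~\ref{th:safe} gives assertion~1.
\end{proof}

\section{Hard Instances}\label{sec:hard}

In this section $\pp=\{q_0\}$ and $w(q_0)=\frac14$. The Exponential Time Hypothesis (ETH)~\cite{IP01} implies that 3SAT on $N$ variables cannot be decided in time $2^{o(N)}$.

\subsection{Lower bounds for every analyzer}

Consider systems with affine updates and guards of degree at most $4$. Let $\mathrm{Gap}(\gamma)$ be the problem of distinguishing the following two cases.
\begin{itemize}
\item The bound $w$ has a bilinear certificate with $m=1$, $\kappa=4$ and margin $\gamma$, in which $n$, $\Lambda$ and the weights are at most $L^c$. Here $c$ is a sufficiently large absolute constant.
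\item Some trajectory leaves $B$.
\end{itemize}
For constant $\gamma$, Corollary~\ref{cor:time} solves this problem in time $L^{O(\log^2L)}$.

\begin{theorem}\label{th:hard}
The following statements hold:
\begin{enumerate}
\item under ETH, $\mathrm{Gap}(2^{-14})$ cannot be solved in time $L^{o(\log L)}$;
\item $\mathrm{Gap}((32d)^{-2})$ is NP-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
We build a system that counts through the assignments of a 3CNF formula, and leaves $B$ if none of them satisfies it.

\smallskip
\emph{Encoding.} Group the variables into $h$ blocks of $a$ bits. An assignment is then a word $C\in A^h$ over $A=\ff^a$. Letters are ordered as binary numbers, and words lexicographically. We may assume that the last word $\top$ does not satisfy the formula.

We use a set $\Omega$ of coordinates, an action of $(A^h,\oplus)$ on $\Omega$, subsets $\Omega_0$ and $E_{b,c}$ for $b\le h$ and $c\in A$, and an integer $\nu$, such that
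\[
\Delta\cdot E_{b,c}=E_{b,c\oplus\Delta_b},\qquad
|\Omega_0\cap E_{b,c}|=\begin{cases}0&\text{if }c=0,\\ \nu&\text{otherwise.}\end{cases}
\]
Put $R=|\Omega_0|/\nu$. The two assertions use the following choices.
\begin{enumerate}
\item Take $a=h$, $\Omega=\{(r,y)\in\ff^h\times\ff^h\}$, $\Omega_0=\{y=0\}$ and $E_{b,c}=\{y_b\ne r\cdot c\}$. The word $\Delta$ adds $r\cdot\Delta_b$ to each $y_b$. Here $\nu=2^{h-1}$ and $R=2$.
\item Take $a=1$, $\Omega=\{1,\dots,h\}\times\ff$, $\Omega_0=\{(b,0)\mid b\le h\}$ and $E_{b,c}=\{(b,1\oplus c)\}$. The word $\Delta$ sends $(b,y)$ to $(b,y\oplus\Delta_b)$. Here $\nu=1$ and $R=h$.
\end{enumerate}
The state space is $\rr^\Omega$. Encode $C$ by $x^C=\xi\mathbf 1_{C\cdot\Omega_0}$, where $\xi$ is the power of $\frac12$ for which $\frac14<\|x^C\|\le\frac12$. A \emph{partial word} $u$ assigns letters to some of the blocks. Define
\[
E_u=\bigcup_{b\in\operatorname{dom}u}E_{b,u_b},\qquad\mu_u(x)=\frac1{\nu\xi^2}\sum_{e\in E_u}x_e^2,
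\]
and write $\mu_{b,c}$ when $u$ assigns only the letter $c$ to the block $b$. Then $1/(\nu\xi^2)\le16R$. Moreover, $\mu_{b,c}(x^C)$ is $0$ if $C_b=c$ and $1$ otherwise. So $\mu_u(x^C)=0$ if $C$ extends $u$, and $\mu_u(x^C)\ge1$ otherwise.

\smallskip
\emph{The system.} The initial set is $\{x^0\}$, described by pairs of linear inequalities. The loop condition, which every $x^C$ satisfies, is
\[
\|x\|^2\le\tfrac14,\qquad\mu_{b,c}\le1,\qquad\mu_{b,c}\le\mu_{b,c}^2,\qquad\mu_{b,c}+\mu_{b,c'}\ge1\quad(c\ne c').
\]
Call a partial word $\pi$ \emph{incrementing} if it falsifies a clause and, for some $j$, it assigns a nonmaximal letter to block $j$, the maximal letter to all later blocks, and letters to at most three earlier blocks. There is then a word $\Delta$, zero before block $j$, such that $C\oplus\Delta$ is the successor of every word $C$ extending $\pi$.

The cases are the following.
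\begin{itemize}
\item For each incrementing $\pi$: if $\mu_\pi\le0$, permute the coordinates by $\Delta$.
\item If $\mu_\top\le0$, apply $x\mapsto4x$.
\item Otherwise, reset $x$ to $x^0$.
\end{itemize}
Adding to each case the strict negations of the earlier tests makes them a partition. If the formula is unsatisfiable, the trajectory visits every $x^C$ in order and then reaches $4x^\top\notin B$.

\smallskip
\emph{The certificate.} Suppose that $S$ satisfies the formula. Let $U$ be the set of prefixes $(S_1,\dots,S_{b-1},c)$ with $c>S_b$. A word exceeds $S$ exactly when it extends a member of $U$. Put
\[
Z=64R,\qquad\gamma=Z^{-2},\qquad p_u=(1-2\mu_u)/Z\quad(u\in U).
\]
Since $x_e^2=2\rho(x)_{ee}$ and $\tr\rho=1$, we have $\|p_u\|_{(1)}\le1$.

Partition $E_u$ into subsets of the sets $E_{b,u_b}$. This writes $\mu_u=\sum_b\mu'_b$, where $\mu'_b$ is a part of the sum $\mu_b:=\mu_{b,u_b}$. The identity
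\[
\mu_u^2-\mu_u=\sum_b\bigl[\mu'_b(\mu_u-\mu_b)+(\mu_b^2-\mu_b)+(\mu_b-\mu'_b)(1-\mu_b)\bigr]
\]
derives $p_u^2\ge\gamma$ from the loop condition in degree $4$. Thus
\begin{equation}\label{eq:gap}
p_u+\gamma\le(1+p_u)\,p_u,\qquad0\le1+p_u\le2 .
\end{equation}

Consider an incrementing $\pi$, with its block $j$ and update $T$, and let $u\in U$. Then $\mu_u\circ T=\mu_{u'}$, where $u'=u\oplus\Delta$ has the same length as $u$. There are three possibilities.
\begin{itemize}
\item The length of $u$ is less than $j$. Then $u'=u$, and~\eqref{eq:gap} is~\eqref{B2}.
\item The partial words $u'$ and $\pi$ disagree at a block $b$. Then $\mu_{u'}\ge\mu_{b,u'_b}\ge1-\mu_{b,\pi_b}\ge1-\mu_\pi\ge1$. So $p_u\circ T\le-\gamma$, and zero multipliers suffice.
\item Otherwise, $C=u'\cup\pi$ is a complete word. Its successor extends $u$, so $C\ge S$. It falsifies a clause, so $C>S$, and it extends some $u''\in U$. Since $E_{u''}\subseteq E_{u'}\cup E_\pi$, we get $\mu_{u'}\ge\mu_{u''}-\mu_\pi\ge\mu_{u''}$. Hence $p_u\circ T\le p_{u''}$, and~\eqref{eq:gap} for $u''$ gives~\eqref{B2}.
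\end{itemize}
Condition~\eqref{B3} holds with zero multipliers, because $T$ preserves the norm.

In the case $\mu_\top\le0$, choose $u''\in U$ extended by $\top$. Then $\mu_{u''}\le\mu_\top\le0$, so $Zp_{u''}\ge1$. The left sides of~\eqref{B2} and~\eqref{B3} are at most $4$, so the multiplier $\Lambda=4Z$ on $p_{u''}$ suffices. The reset case and~\eqref{B1} follow from $p_u(x^0)\le-1/Z$ and $\|x^0\|^2\le\frac14$. All these derivations have degree at most $4$ and weight polynomial in $L$.

\smallskip
\emph{Sizes.} With the first choice, the formula has $h^2$ variables, the system is built in time $2^{O(h)}$, and $\gamma=2^{-14}$. A running time of $L^{o(\log L)}$ would decide satisfiability in time $2^{o(h^2)}$. With the second choice, the construction takes polynomial time, $d=2h$ and $\gamma=(32d)^{-2}$.
\end{proof}

\subsection{Hardness of the bilinear problem}

Finally, we show that under ETH the running time of Corollary~\ref{cor:time} cannot be obtained by solving the bilinear problem.

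\begin{proposition}\label{prop:bmi}
Deciding whether $w$ has a bilinear certificate with parameters $(1,1,2,\frac1{136},544)$ is NP-hard. Under ETH, it cannot be done in time $2^{o(d)}L^{O(1)}$.
\end{proposition}

\begin{proof}
Take a 3CNF formula on $N$ variables, with distinct clauses and three distinct variables in each clause. Let $d=4N$. Give each literal $a$ two coordinates, and let $e_a,e'_a$ be the corresponding coordinate vectors of length $\frac12$. With all choices of signs, consider
\begin{itemize}
\item the \emph{clause points} $(\pm e_a\pm2e_b\pm2e_c)/3$, for each clause $a\vee b\vee c$;
\item the \emph{literal points} $\pm e_a$ and $\pm e'_a$, for each literal $a$;
\item the \emph{conflict points} $(\pm3e'_a\pm4e'_{\neg a})/5$, for each variable $a$.
\end{itemize}
Each point $z$ is a case, described by pairs of linear inequalities. One more case is defined by $\|x-z\|^2>0$ for all these points, and $X^0=\rr^d$. All updates are constant. The clause points form one cycle, which contains the initial point. The four points of each literal form a cycle. Conflict points are sent to a point of norm $2$, and all remaining states to the initial point.

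Suppose that a certificate with one quadratic template $p$ exists. Its invariant $J$ contains every clause point and no conflict point. The mean of $p$ over the eight points of a clause is a convex combination of its means over $\pm e_a$, $\pm e_b$ and $\pm e_c$. So some literal of the clause has a point in $J$, and hence its whole cycle in $J$. The same averaging over conflict points shows that $J$ never contains the cycles of both $a$ and $\neg a$. Thus the formula is satisfiable.

Conversely, fix a satisfying assignment. Let $\tilde p$ be the diagonal quadratic form whose values at $(e_a,e'_a)$ are $(-17,-1)$ if $a$ is true and $(1,5)$ if $a$ is false. Then $\tilde p\le-1$ at clause points and at the points of true literals. Also $\tilde p\ge1$ at conflict points and at the points of false literals. Take $p=\tilde p/136$, so that $\|p\|_{(1)}\le1$. On the point cases where $\tilde p\ge1$, use the multiplier $544$: there $544p\ge4$, while the left sides of~\eqref{B2} and~\eqref{B3} are at most $4$. On all other cases, use the multiplier $0$. This is a certificate with the stated parameters.
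\end{proof}

All the systems in this proof are safe, whether or not the formula is satisfiable. There is therefore no conflict with Corollary~\ref{cor:time}, whose algorithm may accept a safe system that has no bilinear certificate with the given parameters.

\section{Conclusion}

We have shown that bounds with a bilinear SOS proof of fixed degree and constant margin on a Euclidean ball also have, up to a small additive loss, a convex SOS proof of degree polylogarithmic in the remaining parameters. The convex proof holds for all times and needs neither templates nor an initial post-fixpoint. For certificates of moderate size it can be found in quasi-polynomial time, and ETH excludes polynomial time.

Several questions remain open. The exponents $\log L$ and $\log^2L$ of our lower and upper bounds do not match. We do not know whether polynomial time is possible when the certificate has a single template, or whether the spectral norm can be replaced by the supremum norm in degree above two. It would also be useful to extract from a kernel an explicit inductive invariant, from which policy iteration could start.

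\end{document}
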